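# The Price of Not Knowing the Best Branching Heuristic for the Workflow Satisfiability Problem with User-Independent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The workflow satisfiability problem (WSP) is to assign authorised users to the $k$ steps of a workflow so that given constraints hold. With user-independent constraints it is solved by backtracking over partitions of the steps, and the choice of the next step can change the running time by a factor $2^{\Theta(k\log k)}$. We determine how much of this factor is lost by not knowing the best choice.

We give one randomised algorithm whose expected running time, on every instance and for every pruning test, is within a factor $2^{O(k\log\log k)}$ (up to a polynomial) of backtracking with the best branching heuristic for that instance and test. The heuristic may be adaptive, and the backtracking may restart and may share subproblems in a read-once diagram. On satisfiable instances, it must try a new user first and the users already in use in random order. Among algorithms that see the instance only through the pruning test, our factor is optimal up to the constant in the exponent. Moreover, single-exponential time is achieved whenever some heuristic gives a whole search tree of single-exponential size. The algorithm uses exponential memory. The upper bounds extend to finite-domain constraint satisfaction.

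## 1 Introduction

An instance $W$ of the *workflow satisfiability problem* (WSP) consists of a set $S$ of $k$ *steps*, a set $U$ of *users*, an *authorisation list* $A(u)\subseteq S$ for each user $u$, and a set of *constraints*. A plan $\pi:S\to U$ is *valid* if it satisfies the constraints and $s\in A(\pi(s))$ for every step $s$. The task is to find a valid plan or to report that none exists. The problem comes from access control, where $k$ is small, and Wang and Li [19] proposed $k$ as its parameter.

A constraint is *user-independent* if permuting the users never affects whether it holds. Examples are not-equals constraints, and constraints requiring at most or at least $r$ users on a set of steps. Throughout, all constraints are user-independent and can be checked in polynomial time. We assume $k\ge4$, take logarithms to base 2, and let $O^*$ hide factors polynomial in the size of the instance.

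Cohen et al. [6] showed that this problem is fixed-parameter tractable. Karapetyan, Gagarin and Gutin [11] then introduced *Pattern Backtracking* (PB), developed further in [12]. PB repeatedly selects a step and branches on which earlier steps, if any, share its user. It takes time $O^*(B_k)$, where $B_k=2^{\Theta(k\log k)}$ is the Bell number. Gutin and Wahlström [8] gave an essentially matching lower bound under the Strong Exponential Time Hypothesis. Refutations of that hypothesis have since been announced (see [5]), and nothing below depends on it.

The worst-case bound says little about a particular instance, where much depends on how steps are selected. For example, take steps $a_1,\dots,a_m,y_1,\dots,y_m,z$, with every user authorised for every step, and impose these constraints:

- the steps $a_1,\dots,a_m$ have pairwise different users;
- at most $m$ users are used in total;
- at least three users are used on $\{z,a_i,y_i,a_j\}$ whenever $i\ne j$.

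Step $z$ must share its user with some $a_i$, and then $y_i$ cannot be assigned. A heuristic that follows this argument refutes the instance in $O(k^2)$ nodes. Every fixed order of the steps needs $2^{\Omega(k\log k)}$ nodes (Section 4). The authors of [11] tuned their branching heuristic by experiment and singled it out for further research. We ask how close one algorithm can come, on every instance, to the best heuristic for that instance.

Earlier work treats this question for SAT and constraint satisfaction. Choosing an optimal branching literal is NP-hard [14], and finding resolution proofs within a polynomial of the shortest is hard under standard assumptions [1, 3]. For $k$ variables with $d$ values each, the recursion of Ehrenfeucht and Haussler [7] and of Beame and Pitassi [4] takes time $(kd)^{O(\log T)}$ if a search tree of size $T$ exists. Randomised clause learning simulates refutations of width $w$ with $(kd)^{O(w)}$ restarts [2, 10]. For $d=k$, these bounds are $2^{O(k\log k)}$, as for exhaustive search, already at $T=2^k$ or $w=\Theta(k)$. The simulation of general resolution in [17] assumes that the right branching decisions are supplied.

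In this paper we propose the *Pattern-Probing* (PP) algorithm. Given the same pruning test as PB, it has the following guarantees.

- If some heuristic gives a whole search tree with $T$ nodes, PP takes expected time $O^*((2q+6)^kT^{1+1/q})$ for any fixed integer $q\ge1$ (Theorem 1).
- PP is within a factor $O^*(2^{O(k\log\log k)})$ of the smallest *read-once diagram*, in which different branches may share subproblems (Theorem 2).
- The same factor suffices against backtracking that stops at its first solution and restarts optimally, provided it tries a new user first and the users already in use in random order (Theorem 3, our main result).

Thus, if the best heuristic has cost $B_k^{\,c}$ in this sense, PP has cost $B_k^{\,c+o(1)}$. For algorithms that use the pruning test as an oracle, we prove unconditionally that a factor $2^{\Omega(k\log\log k)}$ is necessary in Theorem 3 and a factor $2^{\Omega(k)}$ in Theorem 1. We also show that some restriction on the order of the branches is necessary.

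Several ingredients are classical. Random paths in a backtracking tree were studied by Knuth [13]. Measuring the progress of a learning algorithm against a hidden proof comes from [2, 10, 17]. Isolation by random constraints is due to Valiant and Vazirani [18], and recovering an assignment by forced moves is central to [16]. Our main new step is to show that suitably distributed random lists let forced moves reconstruct a random path of an unknown tree, without guessing the order of its steps.

## 2 Patterns and the Pattern-Backtracking Algorithm

A *pattern* $P$ is a partition of a set $S(P)\subseteq S$ into non-empty *blocks*. Steps in one block share a user, and different blocks have different users. The pattern is *complete* if $S(P)=S$. A complete pattern is *valid* if some valid plan induces it. By [11, Theorem 1], validity can be decided, and a plan recovered, in polynomial time: check the constraints, then match the blocks to distinct users authorised for all their steps.

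We write $P|_Y$ for the restriction of $P$ to $Y\subseteq S(P)$, and $Q\preceq P$ if $Q$ is a restriction of $P$. For $s\notin S(P)$, there are at most $k$ *$s$-extensions* of $P$. The *fresh* extension adds the block $\{s\}$. The others have the form $P[s\to h]$, which adds $s$ to the block containing the step $h$.

A *pruning test* $\tau$ is a polynomial-time procedure that accepts or rejects each pattern. It must accept every restriction of a valid complete pattern and reject every invalid complete pattern. It is otherwise arbitrary, so it may include matching, propagation or look-ahead. The checks made in [11, 12] are examples.

**Definition 1.** A *search diagram* $\mathcal D$ for $(W,\tau)$ is a finite acyclic digraph, with parallel arcs allowed, in which every node is reachable from a root. Each node $v$ carries a pattern $P_v$, subject to the following conditions.

1. The pattern of the root is empty.
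2. Each non-sink $v$ has a step $s_v\notin S(P_v)$ and one outgoing arc for each $s_v$-extension $P'$ of $P_v$. This arc leads to a node $v'$ with $P_{v'}\preceq P'$.
3. The pattern of each sink is complete or is rejected by $\tau$.

The *size* $|\mathcal D|$ is the number of nodes, and the *depth* is the length of a longest directed path. The diagram is *read-once* if no directed path branches twice on the same step. It is a *search tree* if it is a tree and $P_{v'}=P'$ on every arc.

Running PB to exhaustion with any branching heuristic produces a search tree. Search trees are read-once, and read-once diagrams have depth at most $k$. A diagram may forget steps and so reuse one failure in many branches. For an unsatisfiable instance, a diagram is the pattern analogue of a nogood resolution refutation [9], and a read-once diagram corresponds to a regular refutation.

On a satisfiable instance, backtracking need not visit the whole diagram. A *run* on $\mathcal D$ is a depth-first search from the root that enters no node twice. At each node it tries the fresh arc first, and then the other arcs in an independent, uniformly random order. It stops on entering a sink with a valid complete pattern, or when the search is exhausted. Let $X$ be the number of nodes entered, and put
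$$R(\mathcal D)=\min_{t=1,2,\dots}\ \frac{t}{\Pr[X\le t]}.$$
Up to a constant factor, this is the expected cost under the best schedule of independent restarts [15]. We have $R(\mathcal D)\le4\,\mathbb E X$ by Markov's inequality. Also $R(\mathcal D)\le|\mathcal D|$, with equality on unsatisfiable instances, where the order of the arcs is irrelevant.

Let $R^*$ and $R_{\rm tree}$ be the minima of $R(\mathcal D)$ over read-once diagrams and over search trees, respectively. Then $R^*\le R_{\rm tree}\le(k+1)^k$. Neither quantity charges anything for finding the diagram.

## 3 The Pattern-Probing Algorithm

The algorithm maintains a set $N$ of *nogoods*, which is initially empty. A pattern is *live* if none of its restrictions, including itself, is rejected by $\tau$ or belongs to $N$. Restrictions of live patterns are live. With $N$ stored in a trie, liveness can be checked in time $O^*(2^k)$. A live pattern $P$ is a *dead end* if, for some $s\notin S(P)$, no $s$-extension of $P$ is live.

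Sections 3.1 and 3.2 show how to reach a dead end or a solution in an unknown tree. Section 3.3 turns this into an algorithm, and Section 3.4 treats search that stops at the first solution. We write $\lambda=\lceil\log k\rceil$, so that $\lambda\ge2$ and $k^{1/\lambda}\le2$.

### 3.1 Random Lists

Fix an integer $q\ge1$ and put $\varepsilon=1/q$. A *$q$-list* $\Lambda\subseteq S$ is drawn by Pólya's urn scheme. Go through the steps in a fixed order. If $i$ of the first $j$ steps have been taken, take the next with probability $(i+\varepsilon)/(j+1+\varepsilon)$.

**Lemma 1.** *Let $\emptyset\ne K\subseteq Y\subseteq S$, with $|K|=i$ and $|Y|=d$. Then*
$$\Pr[\Lambda\cap Y=K]\ \ge\ \frac1{(q+1)\,d^{1/q}}\cdot\frac{(i-1)!\,(d-i)!}{d!}.$$

*Proof.* The probability that exactly a prescribed set of $i$ among the first $d$ steps is taken equals
$$\frac{\varepsilon(1+\varepsilon)\cdots(i-1+\varepsilon)\cdot(d-i)!}{(1+\varepsilon)(2+\varepsilon)\cdots(d+\varepsilon)}.$$
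Applied to all of $S$, this formula shows that the distribution of $\Lambda$ does not depend on the order of the steps. We may therefore put $Y$ first. The numerator is at least $\varepsilon\,(i-1)!\,(d-i)!$. Since $\sum_{j=2}^d1/j\le\ln d$, the denominator is
$$d!\,(1+\varepsilon)\prod_{j=2}^d(1+\varepsilon/j)\ \le\ d!\,(1+\varepsilon)\,d^{\varepsilon}.$$
Finally, $\varepsilon/(1+\varepsilon)=1/(q+1)$. ∎

### 3.2 Growing a Pattern

Algorithm 1 has parameters $q$ and $\alpha$, where $0<\alpha<1/(q+2)$. Put $\beta=1-(q+2)\alpha$.

> **Algorithm 1:** Grow$(Q)$
>
> **Input:** a live pattern $Q$. **Output:** a pattern extending $Q$.
>
> 1. Independently make each step outside $S(Q)$ a *leader* with probability $\alpha$, a *follower* with probability $(q+1)\alpha$, or *idle* with probability $\beta$.
> 2. Draw an independent $q$-list $\Lambda_s$ for each follower $s$.
> 3. Let $H$ consist of the leaders and one fixed step from each block of $Q$.
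> 4. Let $P'$ be $Q$ with a singleton block added for each leader.
> 5. While some follower $s\notin S(P')$ has exactly one $h\in\Lambda_s\cap H$ for which $P'[s\to h]$ is live, set $P'\gets P'[s\to h]$.
> 6. Return $P'$.

A *branching tree* is a finite rooted tree of patterns in which the children of each non-leaf are all its $s$-extensions, for one step $s$. Its nodes are distinct patterns. If its root is live, the *walk* on the tree starts there and proceeds as follows. It stops if the current node has no live child. Otherwise it moves to the fresh child if that is live, and to a uniformly random live child if not.

The next lemma says that Grow imitates the walk on every branching tree at once.

**Lemma 2.** *Suppose that the walk on a branching tree with live root $Q$ stops at $P$ with probability $w>0$. Let $m=|S(P)\setminus S(Q)|$. Then* Grow$(Q)$ *returns $P$ with probability at least*
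$$\alpha^m\,\beta^{\,k-|S(P)|}\,w^{1+1/q}.$$

*Proof.* Consider the path from $Q$ to $P$. Let $L$ be the set of steps added by fresh extensions, and let $F$ be the set of the other added steps. For $s\in F$, let $P_s$ be the pattern just before $s$ is added. By the rule of the walk, the fresh $s$-extension of $P_s$ is not live.

Let $H$ be the set formed in line 3 when $L$ is the set of leaders. Every block of $P$ contains exactly one step of $H$, and that step belongs to $S(P_s)$ whenever the block meets $S(P_s)$. For $s\in F$, let $h_s$ be the step of $H$ in the block of $s$, and put
$$Y_s=\{h\in H\cap S(P_s):\ P_s[s\to h]\text{ is live}\}.$$
Then $h_s\in Y_s$ and $w=\prod_{s\in F}1/|Y_s|$.

Consider the event that the leaders are $L$, the followers are $F$, and $\Lambda_s\cap Y_s=\{h_s\}$ for all $s\in F$. By Lemma 1 with $i=1$, its probability is at least
$$\alpha^{|L|}\beta^{\,k-|S(P)|}\prod_{s\in F}\frac{(q+1)\alpha}{(q+1)|Y_s|^{1+1/q}},$$
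which is the claimed bound. It remains to show that Grow returns $P$ on this event.

First, we always have $P'\preceq P$. This holds after line 4. If it holds and $s$ is an unassigned follower, then $P'[s\to h_s]$ is live, being a restriction of $P$. Also $h_s\in\Lambda_s\cap H$. Hence, if line 5 finds a unique choice for $s$, that choice is $h_s$.

Second, the loop cannot stop while a follower is unassigned. Let $s$ be the unassigned follower that comes first on the path, so that $P_s\preceq P'$. Suppose $h\in\Lambda_s\cap H$ and $P'[s\to h]$ is live. Its restriction to $S(P_s)\cup\{s\}$ is then live too. If $h\notin S(P_s)$, the block of $h$ does not meet $S(P_s)$, so this restriction is the fresh extension of $P_s$, a contradiction. Thus $h\in Y_s$, and so $h=h_s$. Therefore $s$ has exactly one choice. ∎

### 3.3 The Probing Algorithm

Algorithm 2 has one further parameter, the number $\ell$ of rounds.

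> **Algorithm 2:** Pattern Probing
>
> **Input:** the set $S$ and a pruning test $\tau$. **Output:** a valid complete pattern or UNSAT.
>
> 1. Set $N\gets\emptyset$.
> 2. While the empty pattern is live, perform the following *probe*. Let $Q$ be the empty pattern, and repeat $\ell$ times:
>    - Set $P\gets\mathrm{Grow}(Q)$.
>    - If $P$ is not live, end the probe.
>    - If $P$ is complete, output $P$ and halt.
>    - If $P$ is a dead end, add it to $N$ and end the probe.
>    - Let $Q$ be the restriction of $P$ that keeps each step independently with probability $\beta$.
> 3. Output UNSAT.

The algorithm never errs. A live complete pattern is accepted by $\tau$, so it is valid. Conversely, let $P^*$ be a valid complete pattern. All its restrictions are live initially. As long as this is so, none of them is a dead end, so none enters $N$. In particular, the empty pattern stays live.

A probe takes time $O^*(\ell\,2^k)$. We bound the number of probes by the following observation.

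> $(*)$ Let $\mathcal F$ be a fixed set of patterns. Suppose that each probe, whatever the current $N$, outputs or records a member of $\mathcal F$ with probability at least $\gamma$. Then the expected number of probes is at most $|\mathcal F|/\gamma$.

Indeed, a recorded pattern is never live again, so at most $|\mathcal F|$ probes can succeed in this sense.

**Theorem 1.** *Fix an integer $q\ge1$, and take $\alpha=1/(q+3)$ and $\ell=1$. If $(W,\tau)$ has a search tree of size $T$, then PP makes at most $(q+3)^kT^{1+1/q}$ probes in expectation. Its expected running time is $O^*((2q+6)^kT^{1+1/q})$.*

*Proof.* Here $\beta=\alpha$. The walk on the search tree stops at a dead end or at a live leaf, and a live leaf is complete. Let $w(P)$ be the probability that it stops at $P$. By Lemma 2, a probe outputs or records a node of the tree with probability at least
$$(q+3)^{-k}\sum_Pw(P)^{1+1/q}\ \ge\ (q+3)^{-k}\,T^{-1/q}.$$
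The inequality follows from convexity, since at most $T$ numbers $w(P)$ sum to 1. Now apply $(*)$. ∎

Lemma 2 relies on patterns growing along a path, which fails in a diagram that forgets steps. We restore it by postponing all forgetting until about $k/\log k$ new steps have been added. This enlarges the diagram by only a single-exponential factor.

**Theorem 2.** *Given an integer $\Delta\ge k$, put $b=\lceil k/\lambda\rceil$ and take*
$$q=\lambda,\qquad \alpha=\frac1{\lambda(\lambda+2)},\qquad \ell=\lfloor\Delta/b\rfloor+1.$$
*If $(W,\tau)$ has a search diagram of size $T$ and depth at most $\Delta$, then PP makes at most $2k\,2^k(4\lambda)^{3\Delta}\,T$ probes in expectation. In particular, with $\Delta=k$, it takes expected time $O^*(2^{O(k\log\log k)}T)$ whenever a read-once diagram of size $T$ exists.*

*Proof.* Here $\beta=1-1/\lambda$. Let $v$ be a node and let $P\succeq P_v$. The *route* of $P$ from $v$ is defined as follows. While the current node $v'$ is not a sink and $s_{v'}\in S(P)$, follow the arc of the extension $P|_{S(P_{v'})\cup\{s_{v'}\}}$. Every pattern on the route is a restriction of $P$. Denote the last node by $e(v,P)$.

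For each node $v$, define a branching tree $\mathcal T_v$ with root $P_v$. A pattern $P$ is a leaf if it has depth $b$ or if $e(v,P)$ is a sink. Otherwise we branch on the step $s_{e(v,P)}$. The route of a child properly extends the route of its parent, so a pattern at depth $m$ has a route of length at least $m$. Let $\mathcal F$ be the set of all patterns in all the trees $\mathcal T_v$. Then
$$|\mathcal F|\le2k^b\,T\le2k\,2^k\,T.$$

Fix $N$ such that the empty pattern is live. For the analysis, consider the following *reference process*, which starts with $v$ at the root. Perform the walk on $\mathcal T_v$, and let it stop at $P$. If $P$ is complete or a dead end, finish. Otherwise replace $v$ by $v'=e(v,P)$ and repeat. The next root $P_{v'}$ is live because $P_{v'}\preceq P$.

Suppose the process does not finish at $P$. Then $P$ is a leaf of $\mathcal T_v$, as it is not a dead end. The node $v'$ is not a sink, because $P_{v'}$ is live and incomplete. Hence $P$ has depth $b$.

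Now fix an outcome $P_1,\dots,P_p$ of the process. Let $m_j$ be the depth of $P_j$ in its tree, and let $w_j$ be the probability that the $j$th walk stops at $P_j$. Let $f_j$ be the number of steps dropped in passing from $P_j$ to the next root, with $f_p=0$. The routes join to form one directed path, so $\sum m_j\le\Delta$. Since $m_j=b$ for $j<p$, we have $p\le\ell$. A step must be added before it is dropped, so $\sum f_j\le\Delta$.

Suppose a probe begins round $j$ with $Q$ equal to the $j$th root. Since $w_j\ge k^{-m_j}$, we have $w_j^{1/\lambda}\ge2^{-m_j}$. By Lemma 2, Grow returns $P_j$ with probability at least
$$(\alpha/2)^{m_j}\,\beta^{\,k-|S(P_j)|}\,w_j.$$
If $j<p$, the probe then restricts $P_j$ to the next root with probability at least $\lambda^{-f_j}\beta^{|S(P_j)|}$. So the probe produces exactly the sequence $P_1,\dots,P_p$ with probability at least
$$\Big(\frac{\alpha}{2\lambda}\Big)^{\Delta}\beta^{\,k\ell}\prod_jw_j.$$

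We have $\beta^\lambda\ge1/4$ and $k\ell\le\lambda b\ell\le\lambda(\Delta+b)\le2\lambda\Delta$. Hence $\beta^{k\ell}\ge16^{-\Delta}$. Also $\alpha/(2\lambda)\ge1/(4\lambda^3)$. The probability above is therefore at least $(4\lambda)^{-3\Delta}\prod_jw_j$.

Different outcomes give disjoint events, and their probabilities $\prod_jw_j$ sum to 1. In each of these events the probe outputs or records $P_p\in\mathcal F$. Now apply $(*)$ with $\gamma=(4\lambda)^{-3\Delta}$. ∎

### 3.4 Finding a First Solution

A run may find a solution quickly although every diagram is huge. We deal with this by adding random not-equals constraints that cut off the unvisited part of the diagram.

Choose $L\subseteq S$ uniformly at random, and draw an independent $\lambda$-list $\Lambda_s$ for each $s\notin L$. Denote these choices by $\xi$. Obtain $W_\xi$ from $W$ by adding not-equals constraints

- between every two steps of $L$, and
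- between each $s\notin L$ and each $h\in L\setminus\Lambda_s$.

Let $\tau_\xi$ reject a pattern if $\tau$ rejects it or if one of its blocks contains such a pair. Then $\tau_\xi$ is a pruning test for $W_\xi$, and every solution of $W_\xi$ solves $W$.

**Lemma 3.** *Let $W$ be satisfiable, let $\mathcal D$ be a read-once diagram for $(W,\tau)$, and let $X$ be the number of nodes entered by a run on $\mathcal D$. For every $t$, with probability at least $(4\lambda+4)^{-k}\Pr[X\le t]$, the instance $W_\xi$ is satisfiable and $(W_\xi,\tau_\xi)$ has a read-once diagram of size at most $t+k^2$. If $\mathcal D$ is a search tree, so is this diagram.*

*Proof.* Call a node *good* if a sink with a valid complete pattern is reachable from it. Call an arc good if it leads to a good node. The root is good: the route of a valid complete pattern ends at a sink whose pattern is accepted, and hence complete.

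Depth-first search in an acyclic digraph backtracks from a node only after entering everything reachable from it. So a run never backtracks from a good node. It follows a path of good nodes, trying arcs at each until it meets a good one. The *trace* of the run consists of this path and the set of arcs tried at each of its nodes. The trace determines the nodes entered: they are the nodes of the path and all nodes reachable through tried arcs that are not good.

Fix a trace, and let $P^*$ be its final pattern. Every step occurs in $P^*$, and the path adds each step at most once. Hence the path forgets nothing. Let $L^*$ be the set of steps that it adds by fresh arcs. These are the earliest steps of the blocks of $P^*$.

For $s\notin L^*$, let $v$ be the node of the path with $s_v=s$. The non-fresh arcs of $v$ are indexed by $Y_s=L^*\cap S(P_v)$. Let $K_s\subseteq Y_s$ index the tried ones. Exactly one of them is good, and it is tried last. The probability of the trace is therefore
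$$\prod_{s\notin L^*}\frac{(|K_s|-1)!\,(|Y_s|-|K_s|)!}{|Y_s|!}.$$

Say that $\xi$ *matches* the trace if $L=L^*$ and $\Lambda_s\cap Y_s=K_s$ for all $s\notin L^*$. By Lemma 1, the probability of a match is at least $2^{-k}(2\lambda+2)^{-k}$ times the probability of the trace.

Each $\xi$ matches at most one trace, by induction along the path. If the fresh arc of the current node is good, every trace takes it. Otherwise $\xi$ determines $K_s$, and the trace continues along the unique good arc indexed by $K_s$. Summing over traces, we find that $\xi$ matches a trace with $X\le t$ with at least the probability stated in the lemma.

Suppose it does. Each block of $P^*$ contains one step $h$ of $L$, and $h\in K_s\subseteq\Lambda_s$ for every other step $s$ of that block. Hence $P^*$ is valid for $W_\xi$.

Keep the entered nodes of $\mathcal D$. Redirect each untried arc of the path's nodes to a new sink that carries the extension belonging to that arc. This adds at most $k^2$ nodes. Such an extension either puts two steps of $L$ together, or puts some $s\notin L$ with a step of $Y_s\setminus K_s\subseteq L\setminus\Lambda_s$. In both cases $\tau_\xi$ rejects it. We have obtained the required diagram. ∎

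**Theorem 3.** *There is a randomised algorithm that never errs and solves every WSP instance with user-independent constraints, for every pruning test $\tau$, in expected time*
$$O^*\big(2^{O(k\log\log k)}\,R^*\big).$$
*It finds a valid complete pattern, or proves that none exists, using only calls to $\tau$. The expected number of calls is at most $2^{O(k\log\log k)}R^*$. For each fixed integer $q\ge1$, a variant takes expected time $O^*\big((c_q\log k)^kR_{\rm tree}^{1+1/q}\big)$, where $c_q$ depends only on $q$.*

*Proof.* Use the parameters of Theorem 2 with $\Delta=k$, and put $M=2k\,2^k(4\lambda)^{3k}$. Interleave the following $O(k\log k)$ processes, one probe at a time.

- One process runs PP with $\tau$.
- For each power of two $t\le2(k+1)^k$, one process repeats independent trials. A trial draws $\xi$ and runs PP afresh with $\tau_\xi$ for at most $2M(t+k^2)$ probes.

Stop when any process finds a solution, or when the first process reports UNSAT. The answer is always correct.

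If $W$ is unsatisfiable, $R^*$ is the size of a read-once diagram. The first process then makes at most $MR^*$ probes in expectation.

If $W$ is satisfiable, write $R^*=t_0/p$, where $p=\Pr[X\le t_0]$ for an optimal diagram. Since $t_0\le R^*\le(k+1)^k$, some process has $t_0\le t<2t_0$. By Lemma 3, Theorem 2 and Markov's inequality, each of its trials succeeds with probability at least $\frac12(4\lambda+4)^{-k}p$. Its expected number of probes is at most
$$4M(2t_0+k^2)(4\lambda+4)^k/p\ \le\ 2^{O(k\log\log k)}R^*.$$

For the variant, use Theorem 1 instead and allow $\lceil2(q+3)^k(t+k^2)^{1+1/q}\rceil$ probes per trial. The same calculation applies, with $t_0^{1+1/q}/p\le R_{\rm tree}^{1+1/q}$. ∎

### 3.5 Finite-Domain Constraint Satisfaction

The definitions of Section 2 also make sense for a constraint satisfaction problem with $k$ variables and $d\ge4$ values. Patterns become partial assignments, each variable has $d$ extensions, and there is no fresh arc.

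**Corollary 1.** *For any pruning test, such a problem can be solved without error in expected time $O^*((\log d)^{O(k)}R^*)$. If it has a search tree of size $T$, it can be solved in expected time $O^*((2q+6)^kT^{1+1/q})$ for each fixed integer $q\ge1$. Here $O^*$ also hides factors polynomial in $d$.*

*Proof.* Put $\lambda=\lceil\log d\rceil$. Let $H$ be the set of values, draw the lists from $H$, and treat leaders as idle. In Lemma 2, take $L=\emptyset$ and let $Y_s$ be the set of values giving live extensions of $P_s$. In Theorem 2, use $w_j\ge d^{-m_j}$ and $|\mathcal F|\le2d\,2^kT$. In Lemma 3, let $\xi$ confine each variable to its list and take $Y_s=H$; at most $kd$ sinks are added. In Theorem 3, let $t$ range up to $2(d+1)^k$ and adjust the trial lengths to these bounds. The proofs are otherwise unchanged. ∎

## 4 Comparison of the PP and PB Algorithms

We first verify the example from Section 1. A search tree is *static* if all its paths take the steps in one fixed order.

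**Proposition 1.** *Consider the example from Section 1, with $m\ge3$, $k=2m+1$ and more than $k$ users. Let $\tau$ reject a pattern exactly when some single constraint fails in all its completions. Then the instance is unsatisfiable and has a search tree of size $O(k^2)$, whereas every static search tree has size $2^{\Omega(k\log k)}$.*

*Proof.* Branch on $a_1,\dots,a_m$, where only fresh extensions survive. Next branch on $z$, which must join some $a_i$. In that branch, every $y_i$-extension is rejected. This tree has size $O(k^2)$.

Now fix an order, and let $y_i$ be the last of $y_1,\dots,y_m$ in it. Choose $I\subseteq\{1,\dots,m\}\setminus\{i\}$ of size $\lfloor(m-1)/2\rfloor$. Given a partition of $\{y_j:j\in I\}$, form a pattern on $S\setminus\{y_i\}$ with one block for each $a_j$, as follows. Put $z$ with $a_i$. Put the classes of the partition with distinct steps $a_j$, where $j\notin I\cup\{i\}$. Put each remaining $y_j$, for $j\ne i$, with some $a_{j'}$, where $j'\in I$.

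For $j\ne i$, the steps $z,a_j,y_j$ lie in three different blocks. Each at-least constraint containing $y_i$ can still be satisfied. Thus the pattern and all its restrictions are accepted. Restricting these patterns to the steps before $y_i$ gives $B_{|I|}=2^{\Omega(k\log k)}$ distinct nodes of the static tree. ∎

The two algorithms compare as follows.

1. The ranking function of [11] counts not-equals and at-most constraints. In our example, the only at-most constraint contributes equally to all steps. With ties broken in a fixed order, that heuristic is static here, so it loses a factor $2^{\Omega(k\log k)}$. Look-ahead would repair this simple example, but Theorem 3 applies to every instance.
2. Suppose that every instance in some class has a search tree of size $2^{O(k)}$. By Theorem 1, PP solves the class in expected time $O^*(2^{O(k)})$. A proof that the trees exist is enough, whereas PB needs a rule that finds them.
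3. PB is deterministic and uses polynomial memory. PP is randomised and may store exponentially many nogoods. Its guarantees are asymptotic, and we make no claim of a practical speed-up at the sizes tested in [11].

## 5 Lower Bounds

An *oracle algorithm* receives $S$ and may call $\tau$ on any patterns it chooses. It must decide satisfiability with error probability at most $1/3$, for every instance and pruning test. Its computation and memory are unrestricted. The algorithms of Section 3 are of this kind.

We specify instances by their tests. Suppose that a predicate $\tau$ accepts all restrictions of the patterns it accepts. Take $k+1$ users authorised for every step, and one constraint stating that $\tau$ accepts the pattern of the plan. This constraint is user-independent, and $\tau$ is a pruning test for the instance. All the predicates below have this property and can be evaluated in polynomial time.

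**Lemma 4.** *Let $\tau_0$ be a fixed predicate. Let $\tau_+$ and $\tau_-$ be random pruning tests of satisfiable and unsatisfiable instances, respectively. Suppose that each of them differs from $\tau_0$ on any given pattern with probability at most $\eta$. Then every oracle algorithm makes at least $1/(96\eta)$ calls in expectation under each of $\tau_+$ and $\tau_-$.*

*Proof.* Let $\mu$ be the expected number of calls under $\tau_+$, which we may assume is finite. Let $E$ be the event that the algorithm answers "satisfiable" within $12\mu$ calls. By Markov's inequality, $E$ has probability at least $2/3-1/12$ under $\tau_+$. Under $\tau_-$ it has probability at most $1/3$.

Fix the algorithm's random choices. Under either test, the computation agrees with the computation under $\tau_0$ through the first $\lfloor12\mu\rfloor$ calls, except with probability at most $12\mu\eta$. Hence $1/4\le24\mu\eta$. The argument for $\tau_-$ is symmetric. ∎

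**Theorem 4.** *For all sufficiently large $k$, every oracle algorithm makes at least $(\frac16\log k)^k$ calls in expectation on some satisfiable instance with $R_{\rm tree}\le(k^2+1)2^k$. A static tree attains this bound on $R_{\rm tree}$.*

*Proof.* Put $g=\lfloor\frac12\log k\rfloor$ and $a=2^g-1$. Designate $a$ steps as *anchors*, with $2^{j-1}$ anchors of *level* $j$ for $j=1,\dots,g$. Divide the other steps into $m=\lfloor(k-a)/g\rfloor$ groups of size $g$, with fewer than $g$ steps left over. All our tests reject a pattern if

- two anchors share a block,
- there are more than $a$ blocks, or
- two steps of one group lie in blocks, possibly the same, that contain anchors of the same level.

In a complete pattern that passes these checks, every block contains exactly one anchor. The pattern thus maps each group bijectively to the levels. Call this tuple of bijections its *type*. All $(g!)^m$ types occur.

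Let $\tau_\sigma$ also reject every complete pattern whose type is not $\sigma$, and accept everything else. Let $\tau_0=\tau_-$ instead reject every complete pattern. Let $\tau_+=\tau_\sigma$ for a uniformly random $\sigma$. Lemma 4 applies with $\eta=(g!)^{-m}$. Since $gm\ge k-2\sqrt k$ and $2e<6$, for large $k$ we have
$$(g!)^m\ \ge\ (g/e)^{k-2\sqrt k}\ \ge\ 96\,(\tfrac16\log k)^k.$$
So some $\tau_\sigma$ requires the stated number of calls.

For that $\tau_\sigma$, branch first on the anchors and then on the leftover steps. After that, take the groups one by one, each in decreasing order of the levels prescribed by $\sigma$. Make every rejected pattern a leaf.

A run gives each anchor its own block, and all later fresh extensions are rejected. Consider a group step of prescribed level $j$, and suppose that all earlier group steps received their prescribed levels. The arcs to levels above $j$ lead to rejected leaves. Among the other $2^j-1$ non-fresh arcs, the first one tried has level $j$ with probability $2^{j-1}/(2^j-1)>1/2$. Hence, with probability at least $2^{-k}$, the run finds a solution within $k^2+1$ nodes. ∎

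Theorems 3 and 4 answer our question for oracle algorithms: **the best achievable worst-case ratio of expected calls to $R^*$, or to $R_{\rm tree}$, is $2^{\Theta(k\log\log k)}$.** Doing better by inspecting the constraints would have a strong consequence.

**Corollary 2.** *Suppose that a randomised algorithm, given full descriptions of $W$ and $\tau$, solves all satisfiable instances in expected time $O^*(2^{o(k\log\log k)}R_{\rm tree}^{O(1)})$. Then, for every $\delta>0$, satisfiability of Boolean circuits with $\nu$ inputs can be decided with one-sided error in time $O^*(2^{\delta\nu})$.*

*Proof.* In the construction above, choose the least $k$ with $m\lfloor\log g!\rfloor\ge\nu$. Then $k\log\log k=O(\nu)$. Reading $\lfloor\log g!\rfloor$ low-order bits from the lexicographic rank of each bijection, and keeping $\nu$ bits in all, maps the types onto $\{0,1\}^\nu$. Replace the requirement "the type is $\sigma$" by "the circuit accepts the string of the type". If the circuit is satisfiable, the same argument gives $R_{\rm tree}\le(k^2+1)2^k$. Run the algorithm with a time limit $O^*(2^{\delta\nu})$ and verify its output. ∎

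Next we show that the exponential factor in Theorem 1 cannot be removed, even for very small trees. In particular, the quasi-polynomial bound of [4, 7] has no analogue for oracle algorithms on patterns.

**Theorem 5.** *Every oracle algorithm makes $\Omega(2^{k/4})$ calls in expectation on some unsatisfiable instance that has a static search tree of size at most $k^2$.*

*Proof.* Fix $m=\lfloor k/2\rfloor$ disjoint pairs of steps. Call a pattern *proper* if each block is a singleton or one of these pairs. A pattern $P$ *covers* a pair if both its steps lie in $S(P)$. Define three tests.

- The test $\tau_0$ accepts exactly the proper patterns that cover fewer than $m/2$ pairs.
- The test $\tau_+$ accepts these and all restrictions of a uniformly random proper complete pattern.
- The test $\tau_-$ accepts the patterns $P$ accepted by $\tau_0$ for which $Z\not\subseteq S(P)$. Here $Z$ contains one step from each pair, chosen uniformly and independently.

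The instance of $\tau_+$ is satisfiable and that of $\tau_-$ is not. A pattern covering at least $m/2$ pairs is a restriction of the random complete pattern with probability at most $2^{-m/2}$. A pattern covering fewer than $m/2$ pairs contains $Z$ with probability at most $2^{-m/2}$. So Lemma 4 applies with $\eta=2^{-m/2}$.

For $\tau_-$, branch on the steps of $Z$. Every non-fresh extension is improper, and the last fresh extension contains $Z$. This tree has $1+m(m+1)/2\le k^2$ nodes. ∎

Finally, we explain why a run tries the fresh arc first. In [11] it is tried last. A heuristic that knows the solution can then spell it out through the order of the steps.

**Proposition 2.** *Suppose that runs try the fresh arc last, or try all arcs in uniformly random order. Then, for even $k$, every oracle algorithm makes $2^{\Omega(k\log k)}$ calls in expectation on some satisfiable instance with $R_{\rm tree}\le(k^2+1)2^{k/2}$.*

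*Proof.* Let $\tau_0=\tau_-$ accept exactly the incomplete patterns whose blocks have size at most two. Let $\tau_+$ also accept one uniformly random perfect matching of $S$. There are $2^{\Omega(k\log k)}$ perfect matchings, so Lemma 4 gives the bound on calls.

Order the steps so that matched steps are consecutive. Provided the earlier pairs have been formed, the first step of a pair is forced to open a block. The second either joins it or opens another. Under either convention it tries joining first with probability at least $1/2$. So the run succeeds within $k^2+1$ nodes with probability at least $2^{-k/2}$. ∎

## 6 Conclusion

We have given one algorithm for the WSP with user-independent constraints that comes within a factor $2^{O(k\log\log k)}$ of every read-once search diagram, under the order of arcs fixed in Section 2. For oracle algorithms, this factor is optimal up to the constant in the exponent. Against whole search trees of size $T$, the loss is at most $2^{O(k)}T^{\varepsilon}$ for every fixed $\varepsilon>0$, and for oracle algorithms a single-exponential loss is unavoidable.

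Two questions remain. The first is whether comparable guarantees are possible in polynomial memory. The second concerns stronger solvers. Theorem 2 gives a loss of $B_k^{o(1)}$ against diagrams of depth $o(k\log k/\log\log k)$. It gives no such bound for nogood learning of unrestricted depth, or for binary branching on whether two steps share a user, as in the pseudo-Boolean formulation of [12].

## References

1. Alekhnovich, M., Razborov, A.A.: Resolution is not automatizable unless W[P] is tractable. SIAM J. Comput. 38(4) (2008)
2. Atserias, A., Fichte, J.K., Thurley, M.: Clause-learning algorithms with many restarts and bounded-width resolution. J. Artif. Intell. Res. 40 (2011)
3. Atserias, A., Müller, M.: Automating resolution is NP-hard. J. ACM 67(5) (2020)
4. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS (1996)
5. Chukhin, N.: Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231 (2026)
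6. Cohen, D., Crampton, J., Gagarin, A., Gutin, G., Jones, M.: Iterative plan construction for the workflow satisfiability problem. J. Artif. Intell. Res. 51 (2014)
7. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. 82(3) (1989)
8. Gutin, G., Wahlström, M.: Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. arXiv:1508.06829 (2015)
9. Hwang, J., Mitchell, D.G.: 2-way vs. d-way branching for CSP. In: CP (2005)
10. Jeavons, P., Petke, J.: Local consistency and SAT-solvers. J. Artif. Intell. Res. 43 (2012)
11. Karapetyan, D., Gagarin, A., Gutin, G.: Pattern backtracking algorithm for the workflow satisfiability problem with user-independent constraints. In: FAW, LNCS 9130 (2015)
12. Karapetyan, D., Parkes, A.J., Gutin, G., Gagarin, A.: Pattern-based approach to the workflow satisfiability problem with user-independent constraints. J. Artif. Intell. Res. 66 (2019)
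13. Knuth, D.E.: Estimating the efficiency of backtrack programs. Math. Comp. 29 (1975)
14. Liberatore, P.: On the complexity of choosing the branching literal in DPLL. Artif. Intell. 116 (2000)
15. Luby, M., Sinclair, A., Zuckerman, D.: Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. 47(4) (1993)
16. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. In: FOCS (1997)
17. Pipatsrisawat, K., Darwiche, A.: On the power of clause-learning SAT solvers as resolution engines. Artif. Intell. 175(2) (2011)
18. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. 47 (1986)
19. Wang, Q., Li, N.: Satisfiability and resiliency in workflow authorization systems. ACM Trans. Inf. Syst. Secur. 13(4) (2010)
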